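# Global attraction with exponential job sizes need not carry over to any other phase-type distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

With exponential job sizes, global attraction of a mean field model is often proved by monotonicity. Van Houdt extended this argument to hyperexponential job sizes, at the price of extra conditions on the policy. We show that these conditions cannot be dropped for any hyperexponential distribution other than the exponential itself.

We consider first-come-first-served servers with a finite buffer $B$ and a dispatcher that samples a fixed number of queue lengths. Fix any load in $(0,1)$ and any non-exponential phase-type distribution. If $B\ge3$, a policy that picks a sampled queue by its rank can have arbitrarily many stable fixed points. If $B\ge 4k+1$, a more general policy can approximate any smooth inward-pointing flow on a $k$-dimensional ball, up to scaling. This yields stable oscillations and chaotic invariant sets. The policies depend on the distribution and may need large samples, but each of them is monotone and has a globally attracting fixed point when job sizes are exponential.

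## 1 Introduction

A large system of queues is commonly analyzed by replacing it with a set of ordinary differential equations (ODEs) and computing a fixed point. The usual justification requires this point to attract every trajectory [2]. With exponential job sizes, one can often prove this from the fact that the ODEs preserve the componentwise order on the tails of the queue length distribution [12].

Van Houdt [11] carried this argument over to a class of Coxian distributions that contains the hyperexponential ones. His theorem asks more of the policy than the exponential argument does, because his Assumptions 2 and 3 also constrain the coordinates that record service phases. The difference is easy to see for policies that choose a sampled queue by its rank. Such a policy is described by an increasing function $\Phi$, and the exponential argument needs nothing more. In contrast, the treatment of batch sampling in [11, Section 7.3] relies on the convexity of $\Phi$.

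One may suspect that the extra conditions are an artifact of the proof, at least for job sizes that are nearly exponential. We show that they cannot be dropped. For every non-exponential phase-type distribution and every load in $(0,1)$, we construct two kinds of policies for systems with a finite buffer $B$.

- If $B\ge3$, there are rank-based policies with arbitrarily many stable fixed points (Theorem 1). This is impossible for $B\le2$. For hyperexponential job sizes and $B=3$, the mean response times at two stable fixed points can differ by a factor arbitrarily close to two, while both loss probabilities are arbitrarily small.
- If $B\ge4k+1$, there are sampling policies whose ODEs approximate any given smooth inward-pointing flow on a $k$-dimensional ball, on a small attracting manifold and after slowing down time (Theorem 2). These policies lose a job only when all sampled servers are full.

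With exponential job sizes, all these policies satisfy the assumptions of [11]. So among phase-type distributions, the exponential is the only one for which monotonicity of the exponential model guarantees global attraction.

The mechanism is easiest to describe for $B=3$. Suppose the dispatcher keeps the fraction of busy servers and the fraction of full servers nearly constant. It must then fill servers exactly as fast as full servers complete jobs. With exponential job sizes this rate is fixed. With hyperexponential job sizes it depends on how many servers hold two jobs. When few do, these few tend to be working on a long job, and they stay full for a long time after receiving a third. When most do, this bias is weaker. A larger number of jobs in the system therefore leads to a higher admission rate. We prove that every non-exponential phase-type distribution creates such a positive feedback in some state.

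Mean field models with several stable points or with limit cycles are known for loss networks [1, 5] and other interacting systems [2]. Stolyar and Yudovina [9] found unstable equilibria for load balancing with several job classes and server pools. Our examples have one job class and identical servers, and the failure disappears when job sizes are made exponential. Liu, Gong and Ying [7] observed that a natural order is not preserved when the hazard rate increases. Here global attraction itself fails, also for decreasing hazard rates. On the positive side, Bramson, Lu and Prabhakar [3] cover joining the shortest of $d$ queues, JSQ($d$), for decreasing hazard rates. For exponential servers, You [13] recently proved attraction for a related flow whose selection function need not be convex.

Two ideas are borrowed from other fields. Holding some coordinates fixed by strong feedback and studying the remaining "zero dynamics" is standard in control theory [6]. Embedding arbitrary dynamics in a class of systems defined by sign conditions goes back to Smale [8].

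Section 2 proves a fact about phase-type distributions. Sections 3 and 4 introduce the ODEs and the policies, and Section 5 studies the states that can serve as fixed points. The two theorems are stated in Section 6 and proved in Sections 7 and 8. Section 9 concludes.

## 2 Phase-type representations

Job sizes have survival function $G(t)=\alpha e^{St}\mathbf 1$. Here $\alpha$ is a probability vector on $n$ phases, $S$ is an invertible subgenerator, and every phase can be visited. Put $\nu=-S\mathbf 1$ and $U=(-S)^{-1}$. The mean $\alpha U\mathbf 1$ equals one. The exponential distribution is always represented with $n=1$.

A linear map is *Hurwitz* if all its eigenvalues have negative real part. If $\gamma=\alpha$, or if $\gamma$ is a strictly positive probability vector, then $S+\nu\gamma$ is an irreducible generator. Hence $\xi\mapsto\xi(S+\nu\gamma)$ is Hurwitz on row vectors with zero sum.

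Let $m_j$ be the $j$-th moment of the job size, and put
$$\tau_j=\alpha U^j\mathbf 1=m_j/j!,\qquad M_j=\tau_{j+1}/\tau_j .$$
The inequality $M_2>M_1$ is equivalent to $2m_3>3m_2^2$. By Cauchy–Schwarz, it holds for every hyperexponential distribution that is not exponential.

For $a\ge0$ define
$$\beta(a)=\frac{\alpha(aI-S)^{-1}}{\alpha(aI-S)^{-1}\mathbf 1},\qquad W(a)=\frac{\beta(a)U^2\mathbf 1}{\beta(a)U\mathbf 1},\qquad \varrho(a)=a\,\beta(a)U\mathbf 1 .$$
The vector $\beta(a)$ is strictly positive. The resolvent identity gives
$$1+\varrho(a)=\Big(\int_0^\infty e^{-at}G(t)\,dt\Big)^{-1},$$
so $\varrho$ maps $[0,\infty)$ onto itself with positive derivative. Since $(aI-S)^{-1}=U-aU^2+O(a^2)$ and $\beta(\infty)=\alpha$, we have
$$W(0)=M_2,\qquad W'(0)=M_2(M_2-M_3),\qquad W(\infty)=M_1. \tag{1}$$

**Lemma 1.** *If job sizes are not exponential, then $W'(a)<0$ for some $a>0$, or*
$$\Delta:=M_1-M_2+M_2(M_2-M_3)>0 .$$

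*Proof.* Suppose both alternatives fail. Then $W$ is non-decreasing, and $W(\infty)-W(0)+W'(0)=\Delta\le0$. So $W$ is a constant $w$. This means that $\alpha(aI-S)^{-1}(U^2-wU)\mathbf 1=0$ for all $a\geq 0$, and hence $\alpha e^{St}(U^2-wU)\mathbf 1=0$ for all $t$. Differentiating twice gives $G+wG'=0$. As $G(0)=1$, job sizes are exponential. ∎

## 3 The form of the ODE

There are $N$ first-come-first-served servers, each with room for $B<\infty$ jobs including the one in service. Jobs arrive as a Poisson process of rate $\lambda N$, with $0<\lambda<1$.

Under a *sampling policy*, each job samples $d$ servers uniformly with replacement and joins one of them. The choice may be randomized, but it depends only on the sampled queue lengths. The job is lost if the chosen server is full. Neither $d$ nor the rule depends on $N$.

For $1\le\ell\le B$, let $x_\ell$ be the row vector whose $i$-th entry is the fraction of servers with $\ell$ jobs and service phase $i$. We call $y_\ell=x_\ell\mathbf 1$ the *mass of level* $\ell$ and put $u_\ell=y_\ell+\dots+y_B$. By convention $u_0=1$, $u_{B+1}=0$, $y_0=1-u_1$ and $x_0=y_0\alpha$. The state space is $\Omega_B=\{x\ge0:u_1\le1\}$.

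For $1\le\ell\le B+1$, let $f_\ell(u)$ be $\lambda$ times the probability that the chosen server has $\ell-1$ jobs. This is a polynomial divisible by $y_{\ell-1}$, and we write $\lambda_{\ell-1}=f_\ell/y_{\ell-1}$. The mean field model is
$$\dot x_\ell=\lambda_{\ell-1}x_{\ell-1}+x_\ell S+1[\ell<B]\big((x_{\ell+1}\nu)\alpha-\lambda_\ell x_\ell\big),\qquad 1\le\ell\le B. \tag{2}$$
For a Coxian representation this is the model of [11, Section 3], with $h_{\ell,1}=u_\ell$ and $f_{\ell,1}=f_\ell$ for $\ell\le B$.

**Definition 1.** A sampling policy is *monotone* if $\partial f_\ell/\partial u_m\ge0$ for all $1\le\ell\le B+1$ and $1\le m\le B$ with $\ell\ne m$.

This definition does not involve the job size distribution.

**Proposition 1.** *With exponential job sizes, every monotone sampling policy has a globally attracting fixed point.*

*Proof.* For $n=1$, Assumption 3 of [11] is void. Theorem 2 of that paper then gives global attraction under its three other assumptions:

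- Assumption 1: solutions exist and are unique, and a fixed point exists.
- Assumption 2: each $f_\ell$ is non-decreasing in $u_m$ for $m\ne\ell$.
- Assumption 4: for every fixed point $\pi$ and every $L$, the sum $\Sigma_L=f_L+\dots+f_B$ satisfies
$$\Sigma_L(u)-\Sigma_L(\pi)=\sum_{m<L}b_m(u)(u_m-\pi_m)-a(u),$$
where the $b_m$ are bounded, $a(u)\ge0$ for $u\ge\pi$, and $a(u)\le0$ for $u\le\pi$.

The first holds because the drift is polynomial and $\Omega_B$ is compact, convex and forward invariant. The second holds by definition. For the last, take $b_m(u)=\int_0^1\partial_m\Sigma_L(\pi+s(u-\pi))\,ds$. Since $\Sigma_L=\lambda-f_{B+1}-\sum_{\ell<L}f_\ell$, we have $b_m\le0$ for $m\ge L$. So $a=-\sum_{m\ge L}b_m(u_m-\pi_m)$ has the required sign. ∎

For any Coxian representation, the same proof verifies Assumptions 1 and 4 and the case $i=1$ of Assumption 2. Only the conditions that involve $f_{\ell,i}$ with $i\ge2$ can fail for a monotone sampling policy.

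## 4 Examples

Let $\hat u_\ell$ be the fraction of the $d$ sampled queues with at least $\ell$ jobs. For any function $g$,
$$\frac{\partial}{\partial u_m}E[g(\hat u)]=d\,E[g(\tilde u+e_m/d)-g(\tilde u)], \tag{3}$$
where $e_m$ is a unit vector and $\tilde u$ is computed from $d-1$ random queues and one queue of length $m-1$. Suppose $g$ is Lipschitz, and continuously differentiable on some open set. By (3) and the law of large numbers, the Bernstein polynomials $E[g(\hat u)]$ then converge to $g$ in $C^1$ on compact subsets of that set as $d\to\infty$.

### 4.1 Rank-based policies

A *rank-based policy* sends the job to the $r$-th longest sampled queue with probability $p_r$, breaking ties at random. Then
$$f_\ell(u)=\Phi(u_{\ell-1})-\Phi(u_\ell),\qquad \Phi(z)=\lambda\sum_{r=1}^dp_r\,P[\mathrm{Bin}(d,z)\ge r].$$
As $\Phi$ is increasing, every rank-based policy is monotone. The ODEs for JSQ($d$) and for batch sampling in [11] have this form, with $\Phi$ convex.

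Let $\Psi$ be Lipschitz and non-decreasing on $[0,1]$, with $\Psi(0)=0$ and $\Psi(1)=\lambda$. The choice
$$\lambda p_r=\Psi(r/d)-\Psi((r-1)/d) \tag{4}$$
makes $\Phi$ the Bernstein polynomial of $\Psi$.

### 4.2 Target policies

Let $F:\mathbb R^B\to[0,\lambda]^B$ be continuously differentiable, with $\sum_\ell F_\ell=\lambda$. The *target policy* of $F$ draws a target $t\in\{0,\dots,B-1\}$ with probability $F_{t+1}(\hat u)/\lambda$. The job joins a longest sampled queue among those of length at most $t$. If there is none, it joins a shortest sampled queue. A job is thus lost only when all sampled servers are full.

**Lemma 2.** *If $\partial F_\ell/\partial u_m\ge0$ for $\ell\ne m$, the target policy is monotone for every $d$. As $d\to\infty$, $(f_1,\dots,f_B)$ converges to $F$ in $C^1$ on compact sets where $y_0,\dots,y_B>0$.*

*Proof.* Raise one sampled queue from length $m-1$ to length $m$. Suppose that before this change, target $t$ led to a queue of length $j\ne m-1$. Then $t\ne m-1$, so the probability of drawing $t$ does not decrease. This target also still leads to length $j$. Indeed, if $t\ge m$ then $j\ge m$, and if $t<m-1$ then $j<m-1$. In neither case does the raised queue affect the chosen length. Monotonicity follows from (3).

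The chosen length equals the target unless some length is missing from the sample. On the given compact sets, this has probability exponentially small in $d$. By (3), $f-E[F(\hat u)]$ therefore tends to zero in $C^1$. ∎

## 5 State space and regular profiles

Where $y_1,\dots,y_B>0$, we use the coordinates $u$ and $\gamma_\ell=x_\ell/y_\ell$. Put
$$c_\ell=y_\ell\gamma_\ell\nu,\qquad\rho_\ell=y_{\ell+1}/y_\ell,\qquad \rho_B=0,\qquad\gamma_0=\alpha .$$
Thus $c_\ell$ is the rate of service completions at level $\ell$. Using $y_\ell\dot\gamma_\ell=\dot x_\ell-\dot y_\ell\gamma_\ell$, we can rewrite (2) as
$$\dot u_\ell=f_\ell(u)-c_\ell,\qquad \dot\gamma_\ell=Z_\ell+\frac{\dot u_\ell}{y_\ell}(\gamma_{\ell-1}-\gamma_\ell), \tag{5}$$
where
$$Z_\ell=\gamma_\ell S+(\gamma_\ell\nu)\gamma_{\ell-1}+\rho_\ell(\gamma_{\ell+1}\nu)(\alpha-\gamma_\ell). \tag{6}$$
For any path $u(t)$, the second equation of (5) implies that $X=\sum_{\ell\ge1} x_\ell$ satisfies
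$$\dot X=X(S+\nu\alpha)+\dot u_1\alpha . \tag{7}$$

**Definition 2.** A pair $(u,\gamma)$ is a *regular profile* if the masses $y_1,\dots,y_B$ are positive, the $\gamma_\ell$ are strictly positive probability vectors, $Z=0$, and the derivative $Z_\gamma$ is Hurwitz on tuples of zero-sum vectors.

This notion does not involve the policy. It is also unaffected by multiplying $y_1,\dots,y_B$ by a common factor. By the implicit function theorem, a regular profile belongs to a smooth local family $(u,\gamma(u))$ of regular profiles. We write $c(u)$ for the completion rates along this family. By (7), $X=(X\nu)\alpha U$ at a regular profile, so
$$c_1(u)+\dots+c_B(u)=u_1. \tag{8}$$
The profile is a fixed point exactly when $f_\ell(u)=c_\ell(u)$ for $1\le\ell\le B$.

Regular profiles exist for every $B$. At $\rho=0$, the vectors $\gamma_\ell=\alpha U^\ell/\tau_\ell$ solve $Z=0$, and $Z_\gamma$ is block triangular with diagonal blocks $S+\nu\gamma_{\ell-1}$. This solution persists for small positive $\rho$.

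Let a regular profile be a fixed point, and let $Q$ be the Jacobian of $(f_1,\dots,f_B)$ there. Denote the first-order changes of $u,\gamma,c$ by $v,\xi,\bar c$. The linearization of (5) is
$$\dot v=Qv-\bar c,\qquad\dot\xi=Z_\gamma\xi+Z_uv+E\dot v, \tag{9}$$
where $(Ev)_\ell=v_\ell(\gamma_{\ell-1}-\gamma_\ell)/y_\ell$. The variable $\zeta=\xi-Ev$ obeys an equation that does not contain $Q$:
$$\dot\zeta=Z_\gamma\zeta+(Z_u+Z_\gamma E)v. \tag{10}$$

The following standard fact will be used to remove fast variables. Its proof is in Appendix A.

**Lemma 3.** *Let $A$ be Hurwitz. Let the matrices $A_{ij}$ depend on $K$ and remain bounded as $K\to\infty$, with $A_{22}\to A_\infty$. For large $K$, the matrix*
$$\begin{pmatrix}KA+A_{11}&A_{12}\\A_{21}&A_{22}\end{pmatrix}$$
*has no more eigenvalues in the closed right half-plane than $A_\infty$, counted with multiplicity.*

### 5.1 Three levels

With exponential job sizes and $B=3$, the rate $c_3=u_3$ does not depend on $u_2$. The next proposition is the source of all our examples.

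**Proposition 2.** *Let $B=3$.*

*(a) For every $a\ge0$, the equation $Z=0$ has a smooth, strictly positive solution with $Z_\gamma$ Hurwitz for $(\rho_1,\rho_2)$ near $(\varrho(a),0)$. Along it, $c_3=y_3/T(\rho_1,\rho_2)$ for a smooth function $T$ with $T(\rho_1,0)=W(\varrho^{-1}(\rho_1))$.*

*(b) If job sizes are not exponential, there is a regular profile with $\kappa:=\partial c_3/\partial u_2>0$.*

*Proof.* (a) At $(\varrho(a),0)$ take
$$\gamma_1=\beta(a),\qquad\gamma_2=\frac{\gamma_1U}{\gamma_1U\mathbf 1},\qquad\gamma_3=\frac{\gamma_2U}{\gamma_2U\mathbf 1}.$$
Then $\rho_1\gamma_2\nu=a$, and substitution in (6) gives $Z=0$. For a solution of $\dot\xi=Z_\gamma\xi$, put $\Xi=\xi_1+\rho_1\xi_2$. We find
$$\begin{aligned}
\dot\Xi&=\Xi(S+\nu\alpha),\\
\dot\xi_1&=\xi_1(S+\nu\gamma_1-aI)+(\Xi\nu)(\alpha-\gamma_1),\\
\dot\xi_\ell&=\xi_\ell(S+\nu\gamma_{\ell-1})+(\gamma_\ell\nu)\xi_{\ell-1},\qquad \ell=2,3.
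\end{aligned}$$
Taken in this order, the equations show that $\Xi,\xi_1,\xi_2,\xi_3$ tend to zero. So $Z_\gamma$ is Hurwitz and the implicit function theorem applies. For all nearby $\rho$, the equation $Z_3=0$ gives $\gamma_3=(\gamma_3\nu)\gamma_2U$. The claim therefore holds with $T=\gamma_2U\mathbf 1$.

(b) Raising $u_2$ moves mass from level 1 to level 2. Hence
$$\frac{\partial c_3}{\partial u_2}=\frac{\rho_2}{T^2}\Big(\rho_2\frac{\partial T}{\partial\rho_2}-\rho_1(1+\rho_1)\frac{\partial T}{\partial\rho_1}\Big). \tag{11}$$
If $W'(a)<0$ for some $a>0$, then (11) is positive for $\rho_1=\varrho(a)$ and small $\rho_2>0$.

Otherwise $\Delta>0$ by Lemma 1. Set $\rho_1=0$, so that $\gamma_1=\alpha U$, and write $b=\rho_2\gamma_3\nu$. The equation $Z_2=0$ reads
$$\gamma_2=(\gamma_2\nu)\alpha U^2+b(\alpha-\gamma_2)U.$$
Multiply it by $\mathbf 1$ and by $U\mathbf 1$, and eliminate $\gamma_2\nu$. This gives
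$$T=M_2\big(1+b(T-1)\big)+b\big(M_1-\gamma_2U^2\mathbf 1\big).$$
At $\rho_2=0$ we have $T=M_2$, $\gamma_2U^2\mathbf 1=M_2M_3$ and $db/d\rho_2=1/M_2$. Thus
$$\frac{\partial T}{\partial\rho_2}(0,0)=\frac{\Delta}{M_2}>0.$$
So (11) is positive if we first choose $\rho_2>0$ small and then $\rho_1>0$ small. ∎

### 5.2 Stacking profiles

Take regular profiles, called *blocks* $0,\dots,k$, of which block 0 may be empty. List their masses in this order. Directly below each of the blocks $1,\dots,k$, insert an extra level of mass $\sigma$, called a *separator*. When $\sigma$ is small, the blocks hardly interact.

**Lemma 4.** *For small $\sigma>0$, the stacked masses belong to a regular profile with the following properties.*

*(a) The vector $\gamma$ is smooth in $\sigma$ and in the masses of the blocks, up to and including $\sigma=0$. At $\sigma=0$ it equals $\alpha$ at the separators and agrees on each block with that block's own solution.*

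*(b) As $\sigma\to0$, the derivatives of $Z$ with respect to $\gamma$ and the masses of the blocks stay bounded, apart from a term $-\sigma^{-1}c_{s+1}I$ in $\partial Z_s/\partial\gamma_s$ for each separator $s$. After deleting the rows and columns of the separators, they converge to those of the separate blocks.*

*Proof.* For a separator $s$,
$$\sigma Z_s=\sigma\big(\gamma_sS+(\gamma_s\nu)\gamma_{s-1}\big)+c_{s+1}(\alpha-\gamma_s).$$
Replace $Z_s$ by $\sigma Z_s$. The resulting equations are smooth at $\sigma=0$, where they reduce to $\gamma_s=\alpha$ and the equations of the separate blocks. At this solution, the only non-zero part of the Jacobian in row $s$ is the diagonal block $-c_{s+1}I$. So the Jacobian is invertible, and the implicit function theorem gives (a).

In particular $\alpha-\gamma_s=O(\sigma)$, and (b) follows by differentiating (6). Lemma 3 with $K=1/\sigma$ shows that $Z_\gamma$ is Hurwitz. Finally, with $b=c_{s+1}/\sigma$ we have $\gamma_s=b\alpha(bI-S-\nu\gamma_{s-1})^{-1}$, which is strictly positive by irreducibility. ∎

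## 6 Failure of global attraction

A *sink* is a fixed point of (2) whose linearization is Hurwitz. By (8), the throughput at a fixed point is $u_1$. The loss probability is therefore $1-u_1/\lambda$, and by Little's law the mean response time of admitted jobs is $(u_1+\dots+u_B)/u_1$.

**Theorem 1 (Multiple stable fixed points).** *Let job sizes be phase-type with mean one and not exponential, and let $0<\lambda<1$.*

*(a) For every finite $B\ge3$ and every $k$, there is a rank-based policy with at least $k$ sinks.*

*(b) Suppose also that $2m_3>3m_2^2$, as is the case for hyperexponential job sizes. For $B=3$ and every $\varepsilon>0$, there is a rank-based policy with one sink whose mean response time is below $1+\varepsilon$ and another whose mean response time is above $2-\varepsilon$. At both, the loss probability is below $\varepsilon$.*

The proof is given in Section 7. The next proposition, proved in Appendix B, shows that the bound $B\ge3$ is best possible.

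**Proposition 3.** *If $B\le2$, every rank-based policy has a unique fixed point for every phase-type distribution.*

**Corollary 1.** *Fix $0<\lambda<1$ and a finite $B\ge3$. For a phase-type distribution with mean one, the following are equivalent:*

1. *The distribution is exponential.*
2. *Every monotone sampling policy has a globally attracting fixed point.*
3. *Every rank-based policy has a unique fixed point.*

*Proof.* The first statement implies the second by Proposition 1. The second implies the third because rank-based policies are monotone. The third implies the first by Theorem 1(a). ∎

*Remark.* The sinks are visible in the finite system. In a suitable norm, the ODE shrinks the distance to a sink by a fixed factor per unit of time within a small ball. During one time unit, the $N$-server system deviates from the ODE by more than a fixed amount with probability exponentially small in $N$, uniformly in the initial state [4]. By a union bound, a system started in the ball stays near the sink for a time exponential in $N$, with probability tending to one.

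A rank-based policy may choose a full server although another sampled server has room. The policies in the second theorem never do so.

**Theorem 2 (Arbitrary dynamics).** *Let job sizes be phase-type with mean one and not exponential. Let $0<\lambda<1$, $k\ge1$ and $4k+1\le B<\infty$. Let $V$ be a smooth vector field on $\mathbb R^k$ with $z\cdot V(z)<0$ for $|z|=1$, and let $\varepsilon_0>0$. There are a monotone target policy and a $C^1$ embedded copy $\mathcal M\subset\Omega_B$ of the closed unit ball such that:*

*(a) $\mathcal M$ is forward invariant and attracts, at an exponential rate, all trajectories that start in some open subset of $\Omega_B$ containing the relative interior of $\mathcal M$.*

*(b) On $\mathcal M$, the ODE (2) reads $\dot z=\varepsilon\tilde V(z)$, where $\varepsilon>0$ and $\tilde V$ is within $\varepsilon_0$ of $V$ in the $C^1$ norm on the unit ball.*

The proof is given in Section 8.

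**Corollary 2.** *For job sizes and $\lambda$ as in Theorem 2, some monotone target policy has an asymptotically stable periodic orbit if $9\le B<\infty$. Some monotone target policy has a suspended Smale horseshoe if $13\le B<\infty$.*

*Proof.* Take for $V$ a planar field with a hyperbolic stable cycle inside the unit disc, or a field on $\mathbb R^3$ with a suspended horseshoe inside the unit ball. Both objects persist under $C^1$-small perturbations. ∎

## 7 Proof of Theorem 1

For a regular profile with $u_1<\lambda$, put
$$t_\ell(u)=\lambda-\sum_{i\le\ell}c_i(u)=\lambda-u_1+\sum_{i>\ell}c_i(u)\in(0,\lambda),\qquad 1\le \ell\le B,$$
where the second equality is (8). The profile is a fixed point of a rank-based policy exactly when $\Phi(u_\ell)=t_\ell(u)$ for all $\ell$.

**Proposition 4.** *Let $(u^j,\gamma^j)$, $j=1,\dots,k$, be regular profiles with $u_1^j<\lambda$ and corresponding values $t^j_\ell$. Suppose that for all $i,j,\ell,m$,*
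$$u^i_\ell<u^j_m\quad\text{implies}\quad t^i_\ell<t^j_m. \tag{12}$$
*Given a neighborhood of each profile, some rank-based policy has a sink in every one of these neighborhoods.*

*Proof.* Let $z_1<\dots<z_p$ be the distinct values among the $u^j_\ell$. By (12), there are $0=s_0<\dots<s_p=\lambda$ such that $s_{i-1}<t^j_\ell<s_i$ whenever $u^j_\ell=z_i$. Define
$$\Psi_K(z)=\sum_{i=1}^p\min\{K(z-z_i)^+,\,s_i-s_{i-1}\}.$$
For large $K$ this is a staircase with $p$ disjoint ramps of slope $K$, and $\Psi_K(1)=\lambda$.

Consider first the ODE with $\Psi_K$ in place of $\Phi$. Fix $j$ and define $i(\ell)$ by $u^j_\ell=z_{i(\ell)}$. By the implicit function theorem with parameter $1/K$, the equations
$$u_\ell=u^j_\ell+\frac{t_\ell(u)-s_{i(\ell)-1}}{K},\qquad 1\le\ell\le B,$$
have a solution that tends to $u^j$ as $K\to\infty$. For large $K$, each $u_\ell$ lies in the interior of ramp $i(\ell)$, and $\Psi_K(u_\ell)=t_\ell(u)$. So we have found a fixed point.

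At this point $Q=KA$, where $A$ has $-1$ on the diagonal, $1$ directly below it and zeros elsewhere. Write (9) in the variables $(v,\zeta)$. By (10), Lemma 3 applies with $A_\infty=Z_\gamma$, and the fixed point is a sink.

Now fix a $K$ that works for all $j$, and define a policy by (4) with $\Psi=\Psi_K$. As $d\to\infty$, its drift converges in $C^1$ near each of the $k$ sinks. The sinks therefore persist. ∎

*Proof of Theorem 1(a).* There is a regular profile with $B$ levels and $\partial c_B/\partial u_{B-1}>0$. For $B=3$ this is Proposition 2(b). For $B\ge4$, stack that profile on a block with $B-4$ levels and use Lemma 4(a). Scale the masses so that $u_1<\lambda$.

Form $k$ distinct profiles by changing only $u_{B-1}$, by small amounts. The value $t_{B-1}=\lambda-u_1+c_B$ increases strictly with $u_{B-1}$, so (12) holds for $\ell=m$. For $\ell\ne m$ it holds by continuity, since both $u_\ell$ and $t_\ell$ decrease strictly in $\ell$. Apply Proposition 4. ∎

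*Proof of Theorem 1(b).* Choose $w<\lambda$ with $1-w/\lambda<\varepsilon$, and consider $u=(w,z,\eta)$ with $0<\eta<z<w$. As $\eta\to0$, the ratios $(\rho_1,\rho_2)$ tend to $(z/(w-z),0)$. Proposition 2(a) therefore gives a regular profile for small $\eta$, and
$$c_3/\eta\to1/W(a),\qquad\text{where }\varrho(a)=z/(w-z).$$
By (1), this limit tends to $1/M_2$ as $z\to0$ and to $1/M_1>1/M_2$ as $z\to w$. So we can choose $z'<z''$, with $z'/w<\varepsilon$ and $z''/w>1-\varepsilon$, such that $c_3'<c_3''$ for small $\eta$. Then
$$t_3'=t_3''<t_2'<t_2''<\min(t_1',t_1'').$$
The last inequality holds because $c_3',c_3''$ tend to zero with $\eta$, while $c_2',c_2''$ have positive limits. This is (12), so Proposition 4 applies. The mean response time at each of the two profiles is $1+(z+\eta)/w$, which gives the stated bounds for small $\eta$. ∎

## 8 Proof of Theorem 2

We stack $k$ copies of the three-level profile and use strong feedback to hold all but one queue length coordinate of each copy in place. The positive feedback $\kappa$ then lets us create $k$ neutral directions while the relevant monotonicity inequalities remain strict. This leaves room to add a small multiple of an arbitrary vector field.

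### 8.1 The linear part

Let block 0 be any regular profile with $B-4k\ge1$ levels. Let blocks $1,\dots,k$ be copies of the profile in Proposition 2(b). Scaling its masses does not change $\kappa$, so we may give the blocks total mass $\lambda$. Stack them as in Lemma 4 and multiply all masses by $\lambda/(\lambda+k\sigma)$. This factor tends to one and affects none of the limits below. We obtain a regular profile $(u^*,\gamma^*)$ with $B$ levels and $u_1^*=\lambda$. Let $C$ be the Jacobian of $c(u)$ at $u^*$. By (8),
$$\mathbf 1^{\top}Cv=v_1\quad\text{for all }v. \tag{13}$$

Let $\ell_0=1$, and let $\ell_j$ be the middle level of block $j$ for $j\ge1$. Put $\mathcal F=\{\ell_0,\dots,\ell_k\}$, and let $\mathcal P$ be the set of all other levels.

For $0<\theta<1/k$, define a column-stochastic $\mathcal F\times\mathcal P$ matrix $R$ as follows:

- For $j\ge1$, the column of the top level of block $j$ has $1-k\theta$ in row $\ell_j$ and $\theta$ in each other row.
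- Every other level of $\mathcal P$ that lies in block $j$, or is the separator directly below it, has column $e_{\ell_j}$.

For large $K$ and $1\le j\le k$, define $v^j$ by
$$v^j_{\mathcal F}=e_{\ell_j},\qquad v^j_{\mathcal P}=-(KI+C_{\mathcal{PP}})^{-1}C_{\mathcal P\ell_j}.$$
Then $-Kv^j_{\mathcal P}=(Cv^j)_{\mathcal P}$. Let $H$ be the $\mathcal F\times\mathcal F$ matrix whose column $\ell_0$ is zero and whose column $\ell_j$ is $(Cv^j)_{\mathcal F}+R(Cv^j)_{\mathcal P}$ for $j\ge1$. Finally, define $Q$ by
$$(Qv)_{\mathcal P}=-Kv_{\mathcal P},\qquad(Qv)_{\mathcal F}=KRv_{\mathcal P}+Hv_{\mathcal F}.$$
By construction $Qv^j=Cv^j$. Since $v^j_1=0$, equation (13) shows that the columns of $H$, and hence those of $Q$, sum to zero.

Let $\mathcal A$ be the matrix of the linear system (9) with this $Q$. Its kernel contains the $k$ independent vectors $q^j=(v^j,-Z_\gamma^{-1}Z_uv^j)$.

**Proposition 5.** *Choose $\theta$ small, then $\sigma$ small, then $K$ large. Then $H_{\ell_i\ell_j}>0$ for all $j\ge1$ and $i\ne j$. Moreover, the $q^j$ span the kernel of $\mathcal A$, the kernel and range of $\mathcal A$ are complementary, and $\mathcal A$ is Hurwitz on its range.*

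*Proof.* As $K\to\infty$, $v^j\to e_{\ell_j}$. As $\sigma\to0$, Lemma 4(a) shows that $Ce_{\ell_j}$ tends to a vector supported on block $j$. This vector has sum zero and top entry $\kappa$. In the iterated limit, column $\ell_j$ of $H$ therefore has diagonal entry $-k\theta\kappa$, and all its other entries equal $\theta\kappa>0$. This proves the first claim.

For the remaining claims, it suffices to show that $\mathcal A$ has at most $k$ eigenvalues in the closed right half-plane, counted with multiplicity. We take three limits, none of which can lower this count.

*The limit $K\to\infty$.* Use the variables $v_{\mathcal P}$, $v_{\mathcal F}+Rv_{\mathcal P}$ and $\zeta$. The only unbounded term is $-Kv_{\mathcal P}$ in the equation for $v_{\mathcal P}$. By Lemma 3, we may pass to the system
$$v_{\mathcal P}=0,\qquad\dot v_{\mathcal F}=Hv_{\mathcal F}-\bar c_{\mathcal F}-R\bar c_{\mathcal P},\qquad\dot\xi=Z_\gamma\xi+Z_uv+E\dot v, \tag{14}$$
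with $H$ replaced by its limit.

*The limit $\sigma\to0$.* A vector $v$ supported on $\mathcal F$ does not change the mass of any separator, and $E$ is bounded on such vectors. By Lemma 4(b), the only unbounded terms in (14) are $-\sigma^{-1}c_{s+1}\xi_s$ in the equations for the separator variables $\xi_s$. By Lemma 3, we may delete these variables and set $\sigma=0$. Then $\bar c_s=0$, and the last equation of (14) splits into the corresponding equations of the separate blocks.

*The limit $\theta\to0$.* By continuity of the eigenvalues, we may set $\theta=0$, so that $H=0$. The blocks are now decoupled. If $\bar X_j$ denotes the first-order change of $X$ in block $j$, then
$$\dot v_{\ell_j}=-\bar X_j\nu,\qquad 0\le j\le k .$$

In block 0, the linearization of (7) gives $\dot{\bar X}_0=\bar X_0S$. So $v_1=\bar X_0\mathbf 1$ and $\dot v_1$ tend to zero. So does $\xi$, because the block is regular. This block has no eigenvalue in the closed right half-plane.

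In block $j\ge1$ the total mass is fixed. Thus $\bar X_j\mathbf 1=0$ and $\dot{\bar X}_j=\bar X_j(S+\nu\alpha)$. Hence $\dot v_{\ell_j}$ decays exponentially, $v_{\ell_j}$ converges, and by regularity $\xi$ converges too. Since every solution converges, the only possible eigenvalue in the closed right half-plane is a semisimple zero. An equilibrium is determined by $v_{\ell_j}$, so this eigenvalue has multiplicity at most one. The total count is at most $k$. ∎

### 8.2 The nonlinear part

Fix $\theta,\sigma,K$ as in Proposition 5. Every vector $(v,\xi)$ can be written uniquely as $\sum_jz_jq^j+\eta$, with $z\in\mathbb R^k$ and $\eta$ in the range of $\mathcal A$.

Let $\mathcal I$ be the $k$-dimensional space of zero-sum vectors supported on $\mathcal F$. Adding $b\in\mathcal I$ to the arrival rates adds $(b,Eb)$ to the drift in (9).

**Lemma 5.** *The map that sends $b\in\mathcal I$ to the $z$-coordinate of $(b,Eb)$ is invertible.*

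*Proof.* If this coordinate vanishes, then $(b,Eb)$ lies in the range of $\mathcal A$, so the forced linear system has an equilibrium. There $\xi=-Z_\gamma^{-1}Z_uv$ and $(Q-C)v+b=0$. Summing the entries and using (13) gives $v_1=0$. The rows in $\mathcal P$ determine $v_{\mathcal P}$ from $v_{\mathcal F}$, so $v$ is a combination of the $v^j$. Hence $b=0$. ∎

Let $\Gamma:\mathbb R^k\to\mathcal I$ be the inverse map. We may assume that $V$ has compact support. Let $\chi$ be a smooth, bounded, non-decreasing function that equals the identity near zero, and apply it to vectors entrywise. Write $w_*=(w_{\ell_1},\dots,w_{\ell_k})$. For $0<\varepsilon,\delta\le1$, define
$$F(u)=c(u^*)+Q\chi(u-u^*)+\varepsilon\delta\,\Gamma V\big(\chi(u-u^*)_*/\delta\big).$$

The entries of $F$ sum to $u_1^*=\lambda$. They are positive if $\sup|\chi|$ and $\varepsilon$ are small. Further, uniformly in $\delta$,
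$$\frac{\partial F_\ell}{\partial u_m}=\chi'(u_m-u_m^*)\big(Q_{\ell m}+O(\varepsilon)\big).$$
The error term occurs only for $\ell\in\mathcal F$ and $m\in\{\ell_1,\dots,\ell_k\}$. In those positions the off-diagonal entries of $Q$ are strictly positive by Proposition 5. All its other off-diagonal entries are non-negative. By Lemma 2, the target policy of $F$ is therefore monotone for small $\varepsilon$.

Write the state as
$$(u,\gamma)=(u^*,\gamma^*)+\delta\Big(\sum_jz_jq^j+\eta\Big).$$
Measure $\eta$ in a Euclidean norm in which $\dot\eta=\mathcal A\eta$ is a strict contraction. As $\delta\to0$, the system (5) with $f=F$ converges in $C^1$ on $\{|z|\le2,|\eta|\le2\}$ to
$$\dot z=\varepsilon V(z+L_1\eta),\qquad\dot\eta=\mathcal A\eta+\varepsilon L_2V(z+L_1\eta), \tag{15}$$
where $L_1,L_2$ are fixed linear maps. For each $\varepsilon$, choose $\delta$ small and then $d$ large. By Lemma 2, we can ensure that the ODE of the target policy is within $\varepsilon^2$ of (15) in $C^1$ on this region, and that the region lies in the interior of $\Omega_B$.

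We now use the global center manifold theorem [10] in the following form. *Let $A$ be Hurwitz, and let $g_1,g_2$ be globally defined $C^1$ functions with $C^1$ norm $O(\varepsilon)$. For small $\varepsilon$, the system*
$$\dot z=g_1(z,\eta),\qquad \dot\eta=A\eta+g_2(z,\eta)$$
*has an invariant $C^1$ graph $\eta=\psi(z)$ with $\|\psi\|_{C^1}=O(\varepsilon)$.*

Our ODE takes this form after all terms other than $\mathcal A\eta$ are multiplied by a fixed smooth cutoff that is supported in the region above and equals one on $\{|z|\le3/2,|\eta|\le3/2\}$. By invariance of the graph, $\omega=\eta-\psi(z)$ satisfies
$$\dot\omega=\mathcal A\omega+O(\varepsilon|\omega|).$$
So $|\omega|$ decreases exponentially. On the set $\{|z|\le1,|\omega|\le\varepsilon\}$ we have $\dot z=\varepsilon(V(z)+O(\varepsilon))$, which points inward at $|z|=1$. This set is therefore forward invariant, and the cutoff has no effect on it. This proves (a) with $\mathcal M=\{|z|\le1,\ \eta=\psi(z)\}$.

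On $\mathcal M$ we have $\dot z=\varepsilon\tilde V(z)$, where $\tilde V(z)-V(z+L_1\psi(z))$ is $O(\varepsilon)$ in $C^1$. Hence $\tilde V\to V$ in $C^1$ as $\varepsilon\to0$, which proves (b). ∎

## 9 Conclusions

Van Houdt's theorem places conditions on the policy beyond those of the exponential monotonicity argument. We have shown that they cannot simply be removed, even if one restricts attention to a single hyperexponential distribution arbitrarily close to the exponential. Without them, every non-exponential phase-type distribution admits policies with many stable fixed points and, for larger finite buffers, policies with stable oscillations or chaotic invariant sets.

The examples are limited in several ways. The policies are tailored to the distribution and do not always prefer shorter queues, so they say nothing against JSQ($d$). We have not estimated the sample size $d$, and the manifold in Theorem 2 is small. It would be interesting to know how fast $d$ must grow as the distribution approaches the exponential, and which non-convex functions $\Phi$ give global attraction for all hyperexponential job sizes.

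## References

[1] N. Antunes, C. Fricker, P. Robert and D. Tibi. Stochastic networks with multiple stable points. *Annals of Probability* 36, 2008.

[2] M. Benaïm and J.-Y. Le Boudec. A class of mean field interaction models for computer and communication systems. *Performance Evaluation* 65, 2008.

[3] M. Bramson, Y. Lu and B. Prabhakar. Asymptotic independence of queues under randomized load balancing. *Queueing Systems* 71, 2012.

[4] R. W. R. Darling and J. R. Norris. Differential equation approximations for Markov chains. *Probability Surveys* 5, 2008.

[5] R. J. Gibbens, P. J. Hunt and F. P. Kelly. Bistability in communication networks. In *Disorder in Physical Systems*, Oxford University Press, 1990.

[6] A. Isidori. *Nonlinear Control Systems*, third edition. Springer, 1995.

[7] X. Liu, K. Gong and L. Ying. Steady-state analysis of load balancing with Coxian-2 distributed service times. arXiv:2005.09815, 2020.

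[8] S. Smale. On the differential equations of species in competition. *Journal of Mathematical Biology* 3, 1976.

[9] A. L. Stolyar and E. Yudovina. Systems with large flexible server pools: instability of "natural" load balancing. *Annals of Applied Probability* 23, 2013.

[10] A. Vanderbauwhede. Centre manifolds, normal forms and elementary bifurcations. *Dynamics Reported* 2, 1989.

[11] B. Van Houdt. Global attraction of ODE-based mean field models with hyperexponential job sizes. arXiv:1811.05239, 2018.

[12] N. D. Vvedenskaya, R. L. Dobrushin and F. I. Karpelevich. Queueing system with selection of the shortest of two queues: an asymptotic approach. *Problems of Information Transmission* 32, 1996.

[13] W. You. Routing information and stationary limits in many-server load balancing. arXiv:2611.19766, 2026.

## A Proof of Lemma 3

Uniformly on the half-plane $\operatorname{Re}s\ge-1$, we have $(sI-KA-A_{11})^{-1}=O(1/K)$. On this half-plane, the characteristic polynomial therefore equals a non-vanishing factor times
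$$\det\big(sI-A_{22}-A_{21}(sI-KA-A_{11})^{-1}A_{12}\big)=\det\big(sI-A_\infty+o(1)\big),$$
where the error is analytic in $s$ and uniformly small. The zeros of this determinant stay in a bounded set. The claim follows from Rouché's theorem. ∎

## B Proof of Proposition 3

A fixed point exists because $\Omega_B$ is compact, convex and forward invariant. Summing (2) gives (7) on all of $\Omega_B$, so $c_1+\dots+c_B=u_1$ at every fixed point. Since $f_\ell=c_\ell$ there, we obtain
$$u_1+\Phi(u_B)=\lambda. \tag{16}$$
In particular $u_1>0$. For $B=1$, equation (16) determines $u_1$, and $x_1=u_1\alpha U$.

For $B=2$, write $a=\lambda_1(u)\ge0$. The equation for $x_1$ gives $x_1=u_1\alpha(aI-S)^{-1}$. Hence
$$\Phi(u_1)+u_1\,\alpha(aI-S)^{-1}\nu=\lambda,\qquad u_2=u_1\big(1-\alpha(aI-S)^{-1}\mathbf 1\big).$$
Both $\alpha(aI-S)^{-1}\nu$ and $\alpha(aI-S)^{-1}\mathbf 1$ are Laplace transforms that decrease strictly in $a$. By the first equation, $u_1$ determines $a$, and a larger $u_1$ gives a larger $a$. By the second, it also gives a larger $u_2$. So at most one value of $u_1$ satisfies (16). This value determines $x_1$ and $x_2=u_1\alpha U-x_1$. ∎
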